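# How to Price Substitutable Optimizations When Accounts Are Free

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cloud provider can often speed up a workload with any one of several indexes or views, and can share the cost of each among its users. Upadhyaya, Balazinska, and Suciu observed that their mechanism for such substitutable optimizations lets a user with dummy accounts gain at the expense of others. We ask whether every reasonably efficient way of pricing substitutes has this weakness.

We show that it does not, provided that the cloud may randomize and accepts a tiny expected deficit. We consider the offline game with risk-neutral users, $n$ optimizations with arbitrary costs in $[1,\rho]$, and a public bound $m$ on the number of accounts. For every $\delta\in(0,1]$, we give a mechanism in which one truthful bid maximizes a user's expected utility over all multi-account strategies, even if she knows every other bid. The expected deficit is at most $\delta$. The expected social cost is at most $O(\log^6(2mn\rho/\delta))$ times the optimum, plus $\delta$. With an extra factor $1+\ln\rho$, the result extends to users who value their substitutes differently. Deterministic anonymous mechanisms lose a factor $\Omega(m)$ even when allowed a deficit of $1/4$. We make no claim about running time.

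## 1. INTRODUCTION

Users of a cloud data service share datasets, and so they can also share the indexes, materialized views, and replicas that make queries faster. Upadhyaya, Balazinska, and Suciu [19] model the choice and pricing of these *optimizations* as a cost-sharing problem. They also point out that a cloud user can easily bid from several accounts.

For a single optimization, they prove that a profitable use of extra accounts in the Shapley Value Mechanism hurts nobody. For *substitutable* optimizations, where a user needs any one member of a private set, they show that this fails for their mechanism Subst$^{\text{Off}}$. A dummy account can draw flexible users to the cheater's optimization, leaving other users with a larger bill. Their defense is that a cheater who does not know the other bids may lose by trying.

This leaves a question: *can substitutes be priced so that dummy accounts never pay off, even for a fully informed user, without giving up most of the benefit of sharing?*

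The closest work is discouraging. Mazorra [11] proves that, already for one optimization, deterministic anonymous mechanisms that resist dummy accounts have social cost $\Omega(m)$ times the optimum. Charging each user the full cost of what she uses achieves a factor $m$, and we know of no asymptotically better guarantee for substitutes. Substitutes also add a difficulty of their own: a tiny payment toward a cheap optimization can decide who pays for an expensive one (Section 2).

We obtain a polylogarithmic factor (Theorem 1). The game is offline, users are risk-neutral, and the cloud knows a bound $m$ on the number of accounts. The incentive guarantee is exact in expectation. Costs are recovered in expectation up to an additive $\delta$, which also appears additively in the social cost. Both $m$ and $1/\delta$ enter the approximation factor only through their logarithms.

The result comes from three contributions.

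First, we construct a lottery over sets of optimizations by solving a convex program with randomly perturbed costs. We prove that one bid barely changes the lottery, however many substitutes the bid lists (Sections 4.1 and 4.2).

Second, we bound the influence of an arbitrary *group* of bids. Its effect on any user is controlled by how uncertain the lottery leaves the group itself. This bound does not depend on whether the group bids for cheap or expensive optimizations (Section 4.3).

Third, we turn the lottery into the *Subst$^{\text{Pass}}$ Mechanism*, which sells passes for draws from it. An account that faces uncertainty chooses an expensive pass, and thereby pays for its influence. The draws are correlated so that a second pass adds nothing that an upgrade would not provide more cheaply (Section 5).

Section 6 shows that the deficit alone does not explain the improvement.

## 2. MOTIVATING EXAMPLE

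When all values are large, Subst$^{\text{Off}}$ works as follows. It divides the cost of each optimization equally among the unserved users who accept it, implements the one with the smallest share, and repeats.

EXAMPLE 1. *Let $k\ge3$. There are $k$ "row" and $k$ "column" optimizations of cost 1, and two optimizations $a,b$ of cost $k/2$. Each cell of a $k\times k$ grid holds a user who accepts her row or her column. Each column has one more user, who accepts that column or $a$. Each row has one more user, who accepts that row or $b$. Alice accepts only $a$, and Bob accepts only $b$. All values are large, and ties favor columns.*

*Once one column is implemented, every row has lost a user, so all the other columns follow. The extra row users then share $b$ with Bob. He pays less than $1/2$, and Alice pays $k/2$.*

*Now let Alice add a dummy account that accepts only the first row. It pays $1/(k+2)$. All the rows are implemented instead, and Alice and Bob swap bills.*

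The dummy never bids for $a$. To deter it, we must limit the influence that passes through other users' bids, while keeping cheap optimizations responsive to small amounts of money.

## 3. A MECHANISM DESIGN PROBLEM

Let $J=\{1,\dots,n\}$ be the set of optimizations. We scale their costs so that $1\le C_j\le\rho$, and write $C(R)=\sum_{j\in R}C_j$. The letter $S$ always denotes a nonempty subset of $J$, and $c_S=\min_{j\in S}C_j$.

**Values.** User $i$ has private values $v_{ij}\ge0$. Access to a set $R$ is worth $\max_{j\in R}v_{ij}$ to her, or 0 if $R$ is empty. She maximizes her expected value minus payment. The model of [19], which we call *perfect substitutes*, has $v_{ij}=v_i$ on a private set $J_i$ and $v_{ij}=0$ elsewhere. We set $\Gamma=1$ when values and bids have this form, and $\Gamma=1+\ln\rho$ in general.

**Accounts.** At most $m$ accounts, genuine or not, can be opened in total. Each submits a bid, which is a vector of values. The mechanism grants each account at most one optimization and charges it a nonnegative amount. It incurs $C_j$ once for each optimization $j$ that it grants. A user may use everything granted to her accounts and must pay all their charges.

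DEFINITION 1. *A mechanism is* false-name-proof *if, for all bids of the other accounts, no collection of bids gives a user higher expected utility than one truthful bid.*

This includes truthfulness about both values and sets of substitutes.

**Efficiency.** Truthful cost-recovering mechanisms cannot approximate total utility multiplicatively, so we use the standard *social cost* [18]. It is the cost of the implemented optimizations plus the forgone value, where user $i$ forgoes $\max_jv_{ij}$ minus the value she receives. Let $\mathrm{OPT}(I)$ be the minimum social cost for a set $I$ of users alone. A user's *loss* is her forgone value plus her payment.

THEOREM 1. *Let $\delta\in(0,1]$ and $N=\lceil10mn\rho/\delta\rceil$. On profiles with at most $m$ accounts, Subst$^{\text{Pass}}$ has the following properties, with $\alpha=O(\Gamma\log^6N)$.*

1. *It is false-name-proof, and a truthful user's realized utility is never negative.*
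2. *Its expected cost is at most its expected revenue plus $\delta$.*
3. *Any set $I$ of truthful users has total expected loss at most $\alpha\,\mathrm{OPT}(I)$, whatever the other accounts bid. If all users are truthful, the expected social cost is at most $\alpha\,\mathrm{OPT}+\delta$.*

**Demand vectors.** Our mechanism always lets an account buy any $j$ at the *list price* $C_j$. To a user with values $(v_j)$, this option is worth $o=\max(0,\max_j(v_j-C_j))$. Put $\hat v_j=\max(v_j-o,0)$, so that $\hat v_j\le C_j$. Her *demand vector* $u$ has one coordinate for each set $S$:

$$u_S=\text{the length of }\{x>0:\ \{j:\hat v_j\ge x\}=S\}.$$

Suppose she has free access to $R$ and uses list prices optimally. She then obtains utility $o+\max_{j\in R}\hat v_j$, so her loss is

$$\sum_{S:\,S\cap R=\emptyset}u_S. \tag{1}$$

Write $\|u\|=\sum_Su_S$. Then $\|u\|\le\rho$, and

$$\sum_{S\ni j}u_S\le C_j,\qquad \sum_{S\not\ni j}u_S\le\max_{j'}v_{j'}-v_j,\qquad \sum_S\frac{u_S}{c_S}\le\Gamma. \tag{2}$$

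The first two sums equal $\hat v_j$ and $\max_{j'}\hat v_{j'}-\hat v_j$. For the third, the set at level $x$ has $c_S\ge\max(x,1)$, so the sum is at most $\int_0^\rho dx/\max(x,1)=1+\ln\rho$. For perfect substitutes, the only nonzero coordinate is $u_{J_i}=\min(v_i,c_{J_i})$, so the sum is at most 1.

**Parameters.** Table 1 lists the parameters. Since $\lambda=O(L^6)$, we can fix the absolute constant $A_0$ so that

$$3n^2\lambda\rho\,e^{-L}\le\varepsilon\qquad\text{and}\qquad(3/2)^L>N^3. \tag{3}$$

In particular, $L\ge\ln m$ and $L\ge\ln(n+1)$.

| Symbol | Value | Role |
|---|---|---|
| $L$ | $\lceil A_0\ln N\rceil$ | Logarithmic scale |
| $\varepsilon$ | $N^{-4}$ | Negligible probability |
| $D$ | $10^7L^3$ | Sparsity bound |
| $\eta$ | $1/(160L^2)$ | Effect of one bid |
| $\lambda$ | $\Gamma D/\eta$ | Markup |
| $\sigma_j$ | $\lambda C_j$ | Marked-up cost |

Table 1: Parameters. The constants are not optimized.

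## 4. A STABLE LOTTERY OVER OPTIMIZATIONS

### 4.1 The Lottery

The input is a vector $w=(w_S)\ge0$. We call it *admissible* if $\sum_{S\ni j}w_S\le mC_j$ for every $j$. By (2), a sum of at most $m$ demand vectors is admissible.

Draw $\xi_1,\dots,\xi_n$ independently from the logistic distribution, whose distribution function is $\Phi(x)=1/(1+e^{-x})$. Write $x(S)=\sum_{j\in S}x_j$. Let $y$ be the unique minimizer over $x\in\mathbb R_{\ge0}^n$ of the strongly convex function

$$F(x;w)=\sum_Sw_Se^{-x(S)}+\sum_j\sigma_j\Big(\tfrac12x_j^2+(2L-\xi_j)x_j\Big).$$

Form a set $R$ by including each $j$ independently with probability $1-e^{-y_j}$. The *lottery* $\mu_w$ is the distribution of $R$, taken over both steps. Define

$$q_S(w)=\Pr[R\cap S=\emptyset]=\mathbb E\,e^{-y(S)},\qquad r_S(w)=\min\{q_S(w),1-q_S(w)\}+\varepsilon.$$

We call $r_S$ the *uncertainty* of $S$. It is small when $R$ almost always meets $S$, and also when it almost never does. For $Y\ge0$ we have both $Ye^{-Y}\le1-e^{-Y}$ and $Ye^{-Y}\le L(e^{-Y}+e^{-L})$. Hence

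$$\mathbb E\big[y(S)e^{-y(S)}\big]\le L\,r_S(w). \tag{4}$$

Define the *load* $\ell_j(x)=\sigma_j^{-1}\sum_{S\ni j}w_Se^{-x(S)}$, and let $\theta_j(x)=x_j+2L-\ell_j(x)$. Since $\partial F/\partial x_j=\sigma_j(\theta_j(x)-\xi_j)$, the minimizer is characterized by

$$\xi_j\le\theta_j(y)\ \text{ for all }j,\quad\text{with equality if }y_j>0. \tag{5}$$

Equivalently, $y_j=\max(0,\ell_j(y)+\xi_j-2L)$. Let $\mathcal E$ be the event that $|\xi_j|\le L$ for all $j$. It fails with probability at most $2ne^{-L}\le\varepsilon$.

LEMMA 1. *Let $w$ be admissible. On $\mathcal E$, every load $\ell_j(y)$ is at most $4L$. Moreover,*

$$\sum_{S\ni j}w_Sq_S(w)\le5\lambda LC_j\ \text{ for all }j,\qquad \mathbb E\,C(R)\le\frac{\langle w,r(w)\rangle}{\lambda}+n\rho\varepsilon.$$

PROOF. Admissibility gives $\ell_j(y)\le me^{-y_j}$, which is at most 1 if $y_j>L$. If $y_j\le L$, then on $\mathcal E$ condition (5) gives $\ell_j(y)\le y_j+3L\le4L$. The first sum therefore equals $\sigma_j\mathbb E\,\ell_j(y)\le\sigma_j(4L+m\varepsilon)\le5\lambda LC_j$.

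On $\mathcal E$, $y_j>0$ implies $\ell_j(y)\ge L$. Hence

$$\sum_jC_jy_j\le\frac1{\lambda L}\sum_j\sigma_j\ell_j(y)y_j=\frac1{\lambda L}\sum_Sw_S\,y(S)e^{-y(S)}.$$

Now use $1-e^{-y_j}\le y_j$ and (4) on $\mathcal E$, and $C(R)\le n\rho$ outside it. □

### 4.2 The Effect of One Bid

A bid for $S$ moves the loads of all members of $S$, so a direct analysis would lose a factor $|S|$. We show that few members matter at any one time. Let $a_j(y)=1$ if $y_j>0$, and $a_j(y)=1-\Phi(\theta_j(y))$ otherwise. Define

$$Z_S(y)=2e^{-y(S)}\sum_{j\in S}\frac{a_j(y)}{\sigma_j}.$$

LEMMA 2. *For admissible $w$ and every $S$, $\Pr[Z_S(y)>D/(\lambda c_S)]\le3ne^{-L}$.*

PROOF. Partition $S$ into at most $n$ nonempty classes of the form $B=\{j\in S:\sigma\le\sigma_j<2\sigma\}$, where $\sigma=2^k\lambda c_S$ for an integer $k\ge0$. We show that, except with probability $3ne^{-L}$, every class satisfies

$$e^{-y(B)}\sum_{j\in B}a_j(y)\le2\cdot10^6L^3. \tag{6}$$

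Summing the geometric series over $k$ then proves the lemma.

*Step 1: sketches.* Fix a class $B$ and an integer $1\le s\le L$. Put $h=1/(600sL^2)$ and $\kappa=1801s^2L^3$. A *sketch* is a vector $\zeta\in(h\mathbb Z_{\ge0})^B$ with $\zeta(B)\le3s$. There are at most $(n+1)^{3s/h}\le e^{1800s^2L^3}$ sketches.

Let $y^\zeta$ minimize $F$ over $x\ge0$ subject to $x_B=\zeta$. For $j\in B$, put $\tau_j=2L-\ell_j(y^\zeta)$. These numbers depend only on the noise outside $B$, on which we now condition. Let

$$X^+=\#\{j\in B:\xi_j\ge\tau_j+2\},\qquad X^-=\#\{j\in B:\xi_j>\tau_j-1\},$$

and let $\nu=\sum_{j\in B}(1-\Phi(\tau_j-1))$ be the mean of $X^-$. Both counts are sums of independent indicators. Since $1-\Phi(x+3)\ge e^{-3}(1-\Phi(x))$, the mean of $X^+$ is at least $e^{-3}\nu$.

Say that $\zeta$ *fails* if $X^+\le s$ and $X^-+\nu>510\kappa$. If $\nu\ge170\kappa$, the mean of $X^+$ is at least $8\kappa$, and the Chernoff bound gives $\Pr[X^+\le s]\le e^{-\kappa}$. If $\nu<170\kappa$, it gives $\Pr[X^-\ge340\kappa]\le e^{-\kappa}$. So each sketch fails with probability at most $e^{-\kappa}$. Over all $B$, $s$, and $\zeta$, some sketch fails with probability at most $nLe^{-L^3}\le ne^{-L}$.

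From now on, fix $\xi$ such that $\mathcal E$ holds and no sketch fails, and fix a class $B$. If $y(B)\ge L$, the left side of (6) is at most $ne^{-L}\le1$. Otherwise, take $s=\lfloor y(B)\rfloor+1$.

*Step 2: some sketch reproduces the loads.* Let $\omega_S=w_Se^{-y(S)}$. Let $G(x)$ be obtained from $F(x;w)$ by replacing, for each $j\in B$, the $j$-th term of its second sum with $\sigma_j\ell_j(y)x_j$. For $x\ge0$ and $d=x-y$, expanding gives

$$G(x)-G(y)=\sum_S\omega_S\big(e^{-d(S)}-1+d(S)\big)+\sum_{j\notin B}\sigma_j\Big((\theta_j(y)-\xi_j)d_j+\tfrac12d_j^2\Big). \tag{7}$$

Every term is nonnegative. For the second sum, this follows from (5).

Let $x$ agree with $y$ outside $B$. For $j\in B$, independently let $x_j$ be $h$ times a Poisson variable of mean $y_j/h$. Then $\mathbb E\,d=0$. With $Y=y(S\cap B)$,

$$\mathbb E\,e^{-d(S)}=\exp\big(Y-Y(1-e^{-h})/h\big)\le e^{hY/2}\le1+hY.$$

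By (7) and Lemma 1,

$$\mathbb E[G(x)-G(y)]\le h\sum_{j\in B}\sigma_j\ell_j(y)y_j\le h\cdot2\sigma\cdot4L\cdot s=\frac{\sigma}{75L}.$$

Also $\mathbb E\,x(B)<s$. Markov's inequality, applied twice, gives a realization with $x(B)\le3s$ and $G(x)-G(y)\le\sigma/(25L)$. Its restriction $\zeta=x_B$ is a sketch. The difference $G-F$ depends only on the coordinates in $B$, so $G(y^\zeta)\le G(x)$.

Apply (7) to $y^\zeta$ and use the inequality $e^{-d}-1+d\ge(e^{-d/2}-1)^2$. This gives

$$\sum_S\Big(\sqrt{w_Se^{-y^\zeta(S)}}-\sqrt{\omega_S}\Big)^2\le\frac\sigma{25L}.$$

For $j\in B$, restrict the sum to $S\ni j$. The Euclidean triangle inequality yields $|\sqrt{\ell_j(y^\zeta)}-\sqrt{\ell_j(y)}|\le1/(5\sqrt L)$. Since $\ell_j(y)\le4L$, we get $|\ell_j(y^\zeta)-\ell_j(y)|\le\frac45+\frac1{25L}<1$.

*Step 3: counting.* For this sketch, $\tau_j$ is within 1 of $2L-\ell_j(y)$ for every $j\in B$. Each $j$ counted by $X^+$ therefore has $y_j\ge1$, so $X^+\le s$. Each $j\in B$ with $y_j>0$ is counted by $X^-$. Each $j\in B$ with $y_j=0$ has $a_j(y)\le1-\Phi(\tau_j-1)$.

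Since $\zeta$ does not fail, $\sum_{j\in B}a_j(y)\le X^-+\nu\le510\kappa$. Inequality (6) follows because $s^2e^{-y(B)}\le s^2e^{1-s}<2$. □

LEMMA 3. *Let $\varphi:\mathbb R_{\ge0}^n\to[0,1]$ be measurable. Then $\mathbb E\,\varphi(y)$ is continuously differentiable in $w\ge0$. At every admissible $w$,*

$$\Big|\frac{\partial}{\partial w_S}\mathbb E\,\varphi(y)\Big|\le\frac D{\lambda c_S}\big(\mathbb E\,\varphi(y)+\varepsilon\big).$$

PROOF. Consider the vectors $y$ with support $A\subseteq J$. Let $\Sigma=\mathrm{diag}(\sigma_j)_{j\in A}$ and $H=\sum_Sw_Se^{-y(S)}\mathbf 1_{S\cap A}\mathbf 1_{S\cap A}^{\top}$. The map $y_A\mapsto\theta_A(y)$ has Jacobian matrix $\Sigma^{-1}(\Sigma+H)$. It is injective because $\Sigma\theta_A$ is the gradient of a strongly convex function. By (5), on this face of the orthant the minimizer has density

$$f_w(y)=\frac{\det(\Sigma+H)}{\det\Sigma}\prod_{j\in A}\Phi'(\theta_j(y))\prod_{j\notin A}\Phi(\theta_j(y)).$$

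For $A=\emptyset$, this is the probability that $y=0$.

Differentiate $\ln f_w(y)$ with respect to $w_S$, holding $y$ fixed. The determinant contributes $e^{-y(S)}\mathbf 1_{S\cap A}^\top(\Sigma+H)^{-1}\mathbf 1_{S\cap A}$. Since $H$ is positive semidefinite, this lies between 0 and $e^{-y(S)}\sum_{j\in S\cap A}1/\sigma_j$.

For the other factors, $\partial\theta_j/\partial w_S$ is $-e^{-y(S)}/\sigma_j$ if $j\in S$ and 0 otherwise. Also $|(\ln\Phi')'|\le1$ and $(\ln\Phi)'=1-\Phi$. Altogether,

$$|\partial\ln f_w(y)/\partial w_S|\le Z_S(y)\le n.$$

The uniform bound justifies differentiating under the integral and, by dominated convergence, makes the derivative continuous. Its absolute value is at most $\mathbb E[\varphi Z_S]$. By Lemma 2, this is at most $\frac D{\lambda c_S}\mathbb E\,\varphi+3n^2e^{-L}$. Now apply (3). □

By Lemma 3 and (2), adding one demand vector to $w$ changes $\ln(\mathbb E\,\varphi+\varepsilon)$ by at most $\Gamma D/\lambda=\eta$, provided the result is admissible. Call two admissible vectors *close* if at most two additions or removals of demand vectors lead from one to the other through admissible vectors.

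COROLLARY 1. *Between close vectors, each of $q_S+\varepsilon$, $r_S$, and $\mu(\mathcal R)+\varepsilon$, for any family $\mathcal R$ of sets, changes by a factor of at most $e^{2\eta}$.*

### 4.3 The Effect of Many Bids

Corollary 1 is a form of differential privacy. It does not stop the dummy of Example 1, whose payment may be far below an $\eta$ fraction of Alice's stake. The next lemma ties the influence of any added bids to their own uncertainty. That uncertainty is measured after all of them have been added, which is the situation in which they will be charged.

LEMMA 4. *If $w,z\ge0$ and $w+z$ is admissible, then for every $S$,*

$$|q_S(w+z)-q_S(w)|\le\frac{2LD}{\lambda c_S}\,\langle z,r(w+z)\rangle.$$

PROOF. Let $V(w)=\mathbb E\min_{x\ge0}F(x;w)$. It is concave, since $F$ is affine in $w$. The envelope theorem gives $\nabla V=q$. By Lemma 3, $V$ is twice continuously differentiable, so its Hessian is symmetric (on the boundary, by continuity). Applying Lemma 3 to $e^{-y(S')}$ and to $1-e^{-y(S')}$, we obtain

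$$\Big|\frac{\partial q_S}{\partial w_{S'}}\Big|=\Big|\frac{\partial q_{S'}}{\partial w_S}\Big|\le\frac D{\lambda c_S}\,r_{S'} \tag{8}$$

at admissible points. The denominator involves the cost of the affected set $S$, however cheap $S'$ is.

Write $q'=q(w+z)$ and $r'=r(w+z)$. Let $y$ and $y'$ be the minimizers for $w$ and $w+z$ under the same noise, and let $F_z(x)=\sum_{S'}z_{S'}e^{-x(S')}$. Then

$$F(y';w)-F(y;w)\le\langle\nabla F(y';w),y'-y\rangle\le\langle-\nabla F_z(y'),y'-y\rangle\le\langle-\nabla F_z(y'),y'\rangle.$$

The three steps use convexity, the optimality of $y'$, and the nonnegativity of $-\nabla F_z$ and $y$. The last expression equals $\sum_{S'}z_{S'}y'(S')e^{-y'(S')}$. Adding $F_z(y')$, taking expectations, and using (4) gives

$$V(w+z)-V(w)\le\langle z,q'\rangle+L\langle z,r'\rangle. \tag{9}$$

Split $z=z^1+z^2$, where $z^1$ keeps the coordinates with $q'_{S'}\le1/2$. Define

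$$\Delta_1=\int_0^1\langle z^1,q(w+tz^1)\rangle\,dt=V(w+z^1)-V(w),$$

$$\Delta_2=\int_0^1\langle z^2,\mathbf 1-q(w+z^1+tz^2)\rangle\,dt=\|z^2\|-V(w+z)+V(w+z^1).$$

By concavity, the second integrand is nondecreasing in $t$. Hence $\Delta_2\le\langle z^2,\mathbf 1-q'\rangle$. Together with (9), this gives

$$\Delta_1=V(w+z)-V(w)+\Delta_2-\|z^2\|\le\langle z^1,q'\rangle+L\langle z,r'\rangle.$$

Finally, integrate (8) along the path $w\to w+z^1\to w+z$:

$$|q_S(w+z)-q_S(w)|\le\frac D{\lambda c_S}\big(\Delta_1+\Delta_2+\varepsilon\|z\|\big)\le\frac D{\lambda c_S}(1+L)\langle z,r'\rangle.\qquad\square$$

## 5. A MECHANISM FOR FREE ACCOUNTS

### 5.1 Subst$^{\text{Pass}}$ Mechanism

Each account draws from a lottery computed without its own bid. Independent draws would multiply the cost and reward extra accounts, so all accounts use one source of randomness.

**Shared draws.** For each $R\subseteq J$, take an independent unit-rate Poisson process on $[0,\infty)$, and label its points with $R$. Under $w$, a point $x$ with label $R$ *arrives* at time $x/\mu_w(R)$. (Every $\mu_w(R)$ is positive.) The arrivals form a unit-rate Poisson process whose labels are independent draws from $\mu_w$. Let $T$ be the first arrival time.

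There are *tiers* $t=0,\dots,L$, with

$$\gamma_t=2^{t/L},\qquad\pi_t=(3/2)^t/N^2.$$

The *view* $U_t(w)$ is the union of the labels that arrive by time $\gamma_tT$. It consists of $\gamma_t\le2$ draws in expectation. Writing $q=q_S(w)$, it misses $S$ with probability

$$Q_t(q)=q\,\mathbb E\,e^{-(\gamma_t-1)(1-q)T}=\frac q{1+(\gamma_t-1)(1-q)}.$$

The function $Q_t$ is 2-Lipschitz on $[0,1]$, and $Q_0(q)=q$.

**Passes.** A tier-$t$ pass has expected price $\pi_t$ and gives access to the tier-$t$ view. With probability $1/N$, an independent coin instead gives all pass holders access to all of $J$. By (1), an account with demand vector $u$ that faces $w$ and holds a tier-$t$ pass has expected loss

$$\Lambda_t(u,w)=(1-1/N)\sum_Su_S\,Q_t(q_S(w))+\pi_t.$$

Without a pass, its loss is $\|u\|$.

---

**Mechanism 1 Subst$^{\text{Pass}}$ Mechanism**

**Input:** costs $(C_j)$, parameters $m$ and $\delta$, and at most $m$ bids.
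**Output:** a grant and a payment for each account.

1. Compute the demand vector $u^i$ of each bid. Call account $i$ *counted* if $\|u^i\|\ge1/m$.
2. Let $w$ be the sum of $u^i$ over counted accounts, and $w^{-i}$ the same sum without account $i$.
3. Assign each account $i$ the best option for its bid: a tier $t$, with loss $\Lambda_t(u^i,w^{-i})$, or no pass, with loss $\|u^i\|$. Let $p_i=\pi_t$, or $p_i=0$ without a pass.
4. Draw the Poisson processes and the coin. A holder $i$ of a tier-$t$ pass has access set $U_t(w^{-i})$, or $J$ if the coin comes up. Other accounts have empty access sets.
5. Let $g_i$ be the largest $\hat v_j$ in the access set of $i$, computed from its bid (0 if the set is empty).
   - If $g_i>0$, grant a maximizer and charge $p_i\,g_i/\mathbb E g_i$.
   - Otherwise, make the best list-price purchase for its bid, if one has positive utility.

---

A pass is assigned only if $\mathbb Eg_i\ge p_i$. The charge for it thus has mean $p_i$ and never exceeds $g_i$. Hence a truthful user's realized utility is never negative.

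### 5.2 Properties

We begin with two facts about passes: accounts pay for their uncertainty, and views are nested across accounts. Any two of the vectors $w$ and $w^{-i}$ are close, which we use throughout.

LEMMA 5. *No account is assigned tier $L$. Every counted account $i$ is assigned a pass, and $\langle u^i,r(w')\rangle\le10Lp_i$ for every $w'$ close to $w^{-i}$.*

PROOF. By (3), $\pi_L>\rho\ge\|u^i\|$, which rules out tier $L$. If $i$ is counted, then $\Lambda_0(u^i,w^{-i})\le\|u^i\|-1/(mN)+1/N^2<\|u^i\|$. So $i$ receives some tier $t<L$.

For $q\in[0,1]$,

$$Q_t(q)-Q_{t+1}(q)\ge\frac{(\gamma_{t+1}-\gamma_t)\,q(1-q)}4\ge\frac{\ln2}{8L}\min(q,1-q).$$

An upgrade costs $p_i/2$ and is not preferred. Since $1-1/N\ge0.9$, it follows that $\sum_Su^i_S\min(q_S,1-q_S)\le7Lp_i$ at $w^{-i}$. Also $\varepsilon\|u^i\|\le\pi_0\le p_i$. Thus $\langle u^i,r(w^{-i})\rangle\le8Lp_i$, and Corollary 1 finishes the proof. □

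LEMMA 6. *If $w$ and $w'$ are close and $t<L$, then $U_t(w)\subseteq U_{t+1}(w')$ except with probability $18\varepsilon$.*

PROOF. Write $\mu=\mu_w$ and $\mu'=\mu_{w'}$. For $\mathcal R=\{R:\mu(R)>e^{3\eta}\mu'(R)\}$, Corollary 1 gives $\mu(\mathcal R)+\varepsilon\le e^{-\eta}\mu(\mathcal R)+e^{2\eta}\varepsilon$. Hence

$$\mu'(\mathcal R)\le\mu(\mathcal R)\le e^\eta(e^\eta+1)\varepsilon\le3\varepsilon.$$

Call a label *bad* if $\mu(R)/\mu'(R)\notin[e^{-3\eta},e^{3\eta}]$. By symmetry, the bad labels have mass at most $6\varepsilon$ under each lottery.

Except with probability $12\varepsilon+6\varepsilon$, no draw in $U_t(w)$ has a bad label, and neither does the first arrival under $w'$. Let $T$ and $T'$ be the two first arrival times. The first arrival under $w'$ shows that $T\le e^{3\eta}T'$. Every draw in $U_t(w)$ then arrives under $w'$ by time $e^{3\eta}\gamma_tT\le e^{6\eta}\gamma_tT'\le\gamma_{t+1}T'$. □

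*Multiple identities.* Extra passes could help a user by widening her view or by moving the lottery. We charge both effects to the money she spends on them.

PROPOSITION 1. *Subst$^{\text{Pass}}$ is false-name-proof.*

PROOF. Consider a user with true demand vector $u$. Let $\bar w$ be the sum of the demand vectors of the counted accounts that are not hers. With one truthful bid, her expected loss is

$$\Lambda^*=\min\big\{\|u\|,\ \min_t\Lambda_t(u,\bar w)\big\}.$$

Now let her submit any collection of bids, and let $K$ be the set of her accounts that receive passes. By Lemma 5, $K$ contains all her counted accounts. Her loss is at least her pass charges plus expression (1), with $R$ the union of her access sets.

If $K$ is empty, her loss is at least $\|u\|$. If $K$ has one member, that account faces $\bar w$, so her expected loss is at least $\Lambda_t(u,\bar w)$ for its tier $t$. Neither case beats $\Lambda^*$.

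Suppose $|K|\ge2$. Choose $k^*\in K$ with the highest tier $t$, and let

$$M=\sum_{k\in K\setminus\{k^*\}}p_k\ \ge\ \pi_0.$$

Let $z$ be the sum of the demand vectors of the counted accounts in $K\setminus\{k^*\}$. Then $w^{-k^*}=\bar w+z$.

*The wider view.* Put $t'=t+1$ if another account in $K$ has tier $t$, and $t'=t$ otherwise. In the first case $M\ge\pi_t$. So in both cases her expected pass charges satisfy

$$\pi_t+M\ge\pi_{t'}+M/2.$$

Every account in $K\setminus\{k^*\}$ has a tier below $t'\le L$. By Lemma 6, all her views lie in $U_{t'}(\bar w+z)$, except with probability $18m\varepsilon$. The exception lowers her expected loss by at most $18m\varepsilon\rho\le\pi_0/4\le M/4$. Her expected loss is therefore at least

$$\Lambda_{t'}(u,\bar w+z)+M/4.$$

*The moved lottery.* By Lemma 5, $\langle z,r(\bar w+z)\rangle\le10LM$. Lemma 4 and (2) then give

$$\sum_Su_S\,|q_S(\bar w+z)-q_S(\bar w)|\le2L\eta\cdot10LM=M/8.$$

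Since $Q_{t'}$ is 2-Lipschitz, $\Lambda_{t'}(u,\bar w+z)\ge\Lambda_{t'}(u,\bar w)-M/4$. Her expected loss is thus at least $\Lambda_{t'}(u,\bar w)\ge\Lambda^*$. □

*Cost recovery.* Nesting also keeps the cloud from paying separately for each account's draws.

PROPOSITION 2. *For all bids, the expected cost is at most the expected revenue plus $\delta$.*

PROOF. List-price purchases pay for themselves. By Lemmas 5 and 6, all access sets lie in $U_L(w)$, except with probability $1/N+18m\varepsilon$. That view consists of two draws from $\mu_w$ in expectation, and their number is independent of their labels. By Lemma 1, the expected cost of the remaining grants is at most

$$\frac2\lambda\langle w,r(w)\rangle+n\rho\Big(\frac1N+20m\varepsilon\Big).$$

By Lemma 5, the first term is at most $(20L/\lambda)\sum_ip_i\le\sum_ip_i$. The second is at most $\delta$ by the choice of $N$. □

A fee of $\delta$ per account would remove the expected deficit. One truthful bid would still be the best way to participate, but a participant's utility could be as low as $-\delta$.

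*Efficiency.* The cheapest pass already gives users the guarantee we need.

PROPOSITION 3. *Any set $I$ of truthful users has total expected loss at most $11\lambda L\cdot\mathrm{OPT}(I)$, whatever the other accounts bid.*

PROOF. Fix an optimal outcome for $I$ that assigns each user at most one optimization. A user whom it leaves unassigned has expected loss at most $\|u^i\|\le\max_jv_{ij}$. This is her contribution to $\mathrm{OPT}(I)$.

Let $i$ be assigned to $j$. If she is not counted, her expected loss is below $1/m$. If she is counted, it is at most $\Lambda_0(u^i,w^{-i})\le\langle u^i,q(w^{-i})\rangle+\pi_0$. Use (2) for the sets without $j$, and Corollary 1 for the sets with $j$. Since $2\varepsilon\rho+\pi_0\le1/m$, her expected loss is at most

$$\Big(\max_{j'}v_{ij'}-v_{ij}\Big)+2\sum_{S\ni j}u^i_S\,q_S(w)+\frac1m.$$

The first term is her forgone value in the optimum. By Lemma 1, the other terms, summed over the users assigned to $j$, total at most $10\lambda LC_j+1\le11\lambda LC_j$. □

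Social cost equals total loss plus cost minus revenue, and $11\lambda L=O(\Gamma L^6)$. Propositions 1–3 therefore complete the proof of Theorem 1.

## 6. COMPARISON WITH DETERMINISTIC MECHANISMS

We check that the deficit and the known bound $m$ do not by themselves avoid the linear barrier. The following is a variant of Mazorra's theorem [11], included for comparison. A mechanism is *anonymous* if its treatment of an account depends only on that account's bid and the multiset of the other bids.

PROPOSITION 4. *Consider one optimization of cost 1. Let a deterministic anonymous mechanism be false-name-proof, give truthful users nonnegative utility, and have deficit at most $1/4$. Then it serves nobody when $m$ users each bid $1/3$. Its social cost on that profile is at least $m/3$, while $\mathrm{OPT}\le1$.*

PROOF. Call $k\le m-1$ *good* if a bid of 1, placed next to $k$ bids of $1/3$, is served at a price of at most $2/3$. The deficit bound shows that 0 is not good.

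Suppose $k\ge1$ is good. In that profile, the deficit bound forces some bid of $1/3$ to pay. That bid is then served, at a price of at most $1/3$. By truthfulness, this remains so if it is raised to 1. By anonymity, both bids of 1 are then served at a price of at most $1/3$ each.

Hence a user of value 1 who faces $k-1$ bids of $1/3$ obtains utility at least $1/3$ with two accounts. She must do as well with one, so $k-1$ is good. It follows that no $k$ is good.

If anyone were served when all $m$ users bid $1/3$, truthfulness would make $m-1$ good. □

## 7. RELATED WORK

Moulin and Shenker [15] study the Shapley Value Mechanism, and Roughgarden and Sundararajan [18] introduced the social cost measure. A logarithmic factor is necessary for truthful budget-balanced mechanisms even without false names [3]. Perfect substitutes form a set cover game. For such games, greedy mechanisms were analyzed by Devanur *et al.* [2] and Mehta *et al.* [14]. Dobzinski and Ovadia [4] obtain a truthful, cost-recovering $O(\log m)$-approximation for general valuations and subadditive costs. These results assume one account per user.

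False-name bids were studied in auctions by Yokoo *et al.* [20]. For a single excludable public good, Mazorra and Della Penna [12] show that the standard mechanisms are vulnerable. Mazorra [11] proves the deterministic linear lower bound. He also shows that the Shapley Value Mechanism keeps its welfare guarantee under false-name strategies when costs are symmetric and submodular. That class does not include substitutes. We instead remove the incentive to use false names, and we allow private sets of substitutes with unequal costs.

Our tools have several sources. The rounding $1-e^{-y_j}$ is due to Dughmi *et al.* [5]. Adding a random linear term and computing the minimizer's density is the objective perturbation method of Chaudhuri *et al.* [1] and Kifer *et al.* [7]. The sketches in Lemma 2 follow Maurey's empirical method [17]. The equality in (8) is the classical symmetry of cross effects. The shared draws are the Poisson functional representation of Li and El Gamal [9], which Liu *et al.* [10] adapt to private mechanisms.

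McSherry and Talwar [13] derive approximate truthfulness from differential privacy, and Nissim *et al.* [16] make it exact in some settings. Gupta *et al.* [6] give private set cover algorithms. Kumabe and Yoshida [8] give set cover algorithms that are stable under changes in costs. Such guarantees bound the effect of a change in the input by its size. Exact false-name-proofness needs a bound in terms of what the added bids *pay*, which Lemmas 4 and 5 supply.

## 8. CONCLUSIONS

We showed that substitutable optimizations can be priced offline so that dummy accounts never raise a user's expected utility. Given a bound on the number of accounts and an expected deficit $\delta$, the expected social cost is within a factor polylogarithmic in $mn\rho/\delta$ of the optimum, plus $\delta$.

The result is asymptotic, and its constants are far too large for deployment. The mechanism uses exact lottery probabilities, which we have not shown how to compute efficiently. It may collect much more than its cost, although Proposition 3 bounds what truthful users pay. We have not settled whether the deficit can be zero while truthful users keep nonnegative utility, what the best exponent is, or whether the approach extends to users who arrive and leave over time.
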